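# A sharp feature threshold for global optimality of a stabilized two timescale actor-critic scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic penalty on the actor can replace projection as a means of keeping a two timescale actor-critic scheme bounded. We ask when the stabilized scheme finds the optimal policy as the penalty vanishes. For $N$ states, $m$ actions and Gaussian actor features, the answer changes sharply at $2(m-1)^2N\log N$ features, although $(m-1)N$ features already represent every positive policy. The threshold is the same for all ergodic decision processes without ties. We also give an explicit criterion for a feature set to work for all such processes at once. Gaussian features meet this criterion at a second sharp threshold, of order $N^2$.

*Keywords:* Two-timescale stochastic approximation; Actor-critic; Weight decay; Support vectors; Reinforcement learning

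## 1. Introduction

Actor-critic algorithms are two timescale stochastic approximation (SA) schemes, in which a critic evaluates the current policy while an actor improves it more slowly. Consider an average cost Markov decision process (MDP) with a set $S$ of $N\ge2$ states, $m\ge2$ actions, costs $c_a(s)$ and transition probabilities $p_a(s,s')$. The actor uses the Gibbs policies
$$\pi^\theta(s,a)=\frac{e^{\phi_{sa}^\top\theta}}{\sum_{a'}e^{\phi_{sa'}^\top\theta}},\qquad \theta,\ \phi_{sa}\in\mathbf R^d .$$

The actor is traditionally kept bounded by projection onto a compact set (Bhatnagar, Sutton, Ghavamzadeh, & Lee, 2009), which may exclude the solution being sought. Lakshminarayanan and Bhatnagar (2017) illustrated their stability criterion with the following scheme, where a small penalty $\epsilon>0$ takes the place of the projection:
$$\hat J_{n+1}=\hat J_n+a(n)\,(c_{a_n}(s_n)-\hat J_n),\tag{1a}$$
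$$v_{n+1}=v_n+a(n)\,\delta_n\gamma_{s_n},\tag{1b}$$
$$\theta_{n+1}=\theta_n-b(n)\,(\delta_n\psi^{\theta_n}_{s_na_n}+\epsilon\theta_n).\tag{1c}$$
Here $\gamma_s$ are the critic features, $\psi^\theta_{sa}=\nabla\log\pi^\theta(s,a)$, and
$$\delta_n=c_{a_n}(s_n)-\hat J_n+v_n^\top(\gamma_{s_n'}-\gamma_{s_n}).$$
As in their paper, states are sampled from the stationary distribution $\mu^\theta$ of the current policy. Thus, given the past $\mathcal F_n$, the triple $(s_n,a_n,s_n')$ has law $Q^{\theta_n}$, where $Q^\theta(s,a,s')=\mu^\theta(s)\pi^\theta(s,a)p_a(s,s')$.

The projection was removed so that the optimal policy would not be missed. It is therefore natural to ask: *does the stabilized scheme find that policy when $\epsilon$ is small?*

In this paper, we answer this question when neither the actor nor the critic has any approximation error. Fix an ergodic MDP without ties and draw Gaussian actor features. With probability tending to one as $N\to\infty$, the outcome is decided by whether $d$ lies above or below
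$$d_*=2(m-1)^2N\log N .$$
Above $d_*$, the iterates converge almost surely to a policy with excess cost $O(\epsilon\log(1/\epsilon))$. Below $d_*$, from every initial condition, they converge with positive probability to a policy whose excess cost does not vanish with $\epsilon$.

Section 2 reviews earlier work, and Section 3 states the assumptions and contributions. Section 4 reduces the question to geometry. Sections 5.1 and 5.2 prove the two sides of the threshold (Theorems 7 and 8). Section 6 treats features that must work for all MDPs, and Section 7 concludes.

## 2. Overview of earlier work

*Stability and convergence analysis:* Mahadevan, Chen, Liu, and Zhang (2026) extended the stability theory of two timescale schemes to Markovian noise. Such results do not identify the policy that is reached. Global optimality of softmax policy gradient is known for tabular features (Agarwal, Kakade, Lee, & Mahajan, 2021), and has been studied beyond that case under entropy regularization (Chen, Šiška, & Szpruch, 2026). For bandits with linear features, Mei et al. (2023) and Lin et al. (2025) give sufficient conditions that relate the features to the ordering of the rewards. Lin et al. also show that zero approximation error is not enough.

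*Max-margin analysis:* A vanishing quadratic penalty selects a max-margin direction in separable classification (Rosset, Zhu, & Hastie, 2003). The work closest to ours concerns softmax attention. Tarzanagh, Li, Zhang, and Oymak (2023) showed that a token selection attracts gradient descent when all its support vectors have worse scores, and proved a converse for local regularization paths. Definition D3 below is their notion, with advantages in place of scores. Tarzanagh, Li, Thrampoulidis, and Oymak (2023) connected overparameterization with the disappearance of such spurious directions, through geometric conditions and experiments.

*Support vector proliferation:* For one binary labelling of $N$ Gaussian points, every point is a support vector once the dimension is of order $N\log N$ (Muthukumar et al., 2021; Hsu, Muthukumar, & Xu, 2021). The sharp threshold $2N\log N$ is due to Ardeshir, Sanford, and Hsu (2021). We borrow the leave-one-out viewpoint of these papers.

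## 3. Assumptions and contributions

For a stationary policy $\pi$, let $\mu^\pi$, $J(\pi)$ and $V^\pi$ be its stationary distribution, average cost and differential cost. Its advantage function is
$$A^\pi(s,a)=c_a(s)-J(\pi)+\sum_{s'}p_a(s,s')V^\pi(s')-V^\pi(s).$$
We write $\theta$ in place of $\pi^\theta$, reserve $\sigma$ for deterministic policies, and let $J^*$ be the optimal cost. We assume the following throughout.

**A1** Every deterministic policy induces an irreducible Markov chain.

**A2** There are no ties: $A^\sigma(s,a)\neq0$ whenever $a\ne\sigma(s)$.

**A3** The step-sizes are deterministic and positive, with $\sum_n b(n)=\infty$, $\sum_n a(n)^2<\infty$ and $b(n)/a(n)\to0$.

**A4** The columns of the matrix $F$ with rows $\gamma_s^\top$, together with the all-ones vector, form a basis of $\mathbf R^N$.

**A5** The $(m-1)N$ vectors $\phi_{sa}-\phi_{s1}$, $a\neq1$, are linearly independent.

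By A1, every stationary policy is irreducible, and $\mu^\pi$, $J(\pi)$ and $A^\pi$ are smooth on the compact set of stationary policies. A2 holds for almost every cost vector. A4 makes the critic exact in the limit, and A5 says that every positive policy is a Gibbs policy. Gaussian features satisfy A5 almost surely (a.s.) when $d\ge(m-1)N$.

For a given MDP and given features, we use two terms.

* The scheme is **consistent** if, for all small $\epsilon$ and every initial condition, $\theta_n$ converges a.s. to a point $\theta_\epsilon$, where $J(\theta_\epsilon)-J^*=O(\epsilon\log(1/\epsilon))$.
* It is **trapped**, with gap $\Delta>0$, if for all small $\epsilon$ and every initial condition, $\theta_n$ converges with positive probability to a point of cost at least $J^*+\Delta$.

Our main contribution is the sharp threshold $d_*$ between these behaviors. It does not follow from support vector proliferation. Consistency requires excluding $m^N-1$ policies, whose improving actions depend on the dynamics of the MDP. Requiring proliferation for all of them takes order $N^2$ features (Theorem 10). We instead show that the probability of a policy surviving is exponentially small in the number of states at which it can be improved. We then use the fact that the number of policies improvable at a given set of states is the same in every MDP.

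To our knowledge, neither threshold was known even when the transitions do not depend on the action. That case of Theorems 7 and 8 also determines when spurious locally optimal token selections disappear in the attention model above, for Gaussian keys and fixed distinct scores.

## 4. Results on the penalized objective

Let $J_\epsilon(\theta)=J(\theta)+\frac\epsilon2\|\theta\|^2$. We use the standard identities
$$J(\pi')-J(\pi)=\sum_{s,a}\mu^{\pi'}(s)\pi'(s,a)A^\pi(s,a),\tag{2}$$
$$\nabla J(\theta)=\sum_{s,a}\mu^\theta(s)\pi^\theta(s,a)A^\theta(s,a)\,\phi_{sa}.\tag{3}$$
Since $\sum_a\pi^\theta(s,a)A^\theta(s,a)=0$, any vector depending only on $s$ may be subtracted from $\phi_{sa}$ in (3).

We also use the theorem of Robbins and Siegmund (1971). Suppose that $Y_n,Z_n\ge0$ are adapted, $r_n\geq0$ is summable, and $\mathbf E[Y_{n+1}|\mathcal F_n]\le(1+r_n)Y_n-Z_n+r_n$. Then a.s. $Y_n$ converges and $\sum_n Z_n<\infty$.

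The first lemma connects the iterates with $J_\epsilon$.

**Lemma 1.** *Fix $\epsilon>0$ and any initial condition.*

(i) *The iterates in (1) are a.s. bounded.*

(ii) *If $J_\epsilon$ has exactly one critical point $\theta^*$, then $\theta_n\to\theta^*$ a.s.*

(iii) *If $\theta^*$ is a critical point of $J_\epsilon$ with positive definite Hessian, then $\mathbf P(\theta_n\to\theta^*)>0$.*

**Proof.** Put $x=(\hat J,v)$ and $\lambda(\theta)=(J(\theta),v^\theta)$, where $Fv^\theta-V^\theta$ is constant. With $P_\theta$ the transition matrix and $D_\theta=\mathrm{diag}(\mu^\theta)$, the mean field of $x$ is $B(\theta)(x-\lambda(\theta))$, where
$$B(\theta)=\begin{pmatrix}-1&0\\-F^\top\mu^\theta&F^\top D_\theta(P_\theta-I)F\end{pmatrix}.$$
Both $B$ and $\lambda$ are smooth and bounded. The quadratic form of the lower right block is
$$-\tfrac12\sum_{s,s'}\mu^\theta(s)P_\theta(s,s')\big(v^\top(\gamma_s-\gamma_{s'})\big)^2 .$$
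By A1, A4 and compactness of the set of policies, it is negative definite uniformly in $\theta$. Give $\hat J$ a sufficiently large weight in the inner product on the $x$-space. Then $\langle x,B(\theta)x\rangle\le-\kappa\|x\|^2$ for some $\kappa>0$ and all $\theta$.

(i) For large $R$, the function $Y=(\|x\|-R)_+^2$ has a Lipschitz gradient and does not increase along the mean field. Hence $\mathbf E[Y_{n+1}|\mathcal F_n]\le Y_n+Ca(n)^2(1+Y_n)$, and $x_n$ is a.s. bounded. For large $n$, $\theta_{n+1}$ is a convex combination of $\theta_n$ and the bounded vector $-\delta_n\psi^{\theta_n}_{s_na_n}/\epsilon$.

(ii) Let $z=(x,\theta)$, $\tilde x=x-\lambda(\theta)$ and $U(z)=J_\epsilon(\theta)+\|\tilde x\|^2$. By (3), the mean field of the actor is $-\nabla J_\epsilon(\theta)+O(\|\tilde x\|)$. Fix a closed ball $\mathcal Z$. For large $n$ and $z_n\in\mathcal Z$, Taylor's formula and $b(n)/a(n)\to0$ give
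$$\mathbf E[U_{n+1}|\mathcal F_n]\le U_n-\tfrac12b(n)\big(\|\nabla J_\epsilon(\theta_n)\|^2+\|\tilde x_n\|^2\big)+Ca(n)^2.\tag{4}$$
Apply the Robbins–Siegmund theorem to the process stopped on leaving $\mathcal Z$. On the event that the iterates eventually stay in $\mathcal Z$, $U_n$ converges a.s. and the bracket in (4) tends to zero along a subsequence.

Since $J_\epsilon$ is coercive, $z^*=(\lambda(\theta^*),\theta^*)$ is both the only zero of that bracket and the unique minimizer of $U$. Thus $U_n\to U(z^*)$ and $z_n\to z^*$ on this event. Now let $\mathcal Z$ increase and use (i).

(iii) Center $\mathcal Z$ at $z^*$, and take it so small that both properties of $z^*$ hold in the ball of twice the radius. For large $n$, a single step from $\mathcal Z$ stays in the larger ball. By (4),
$$U_n-U(z^*)+C\sum_{k\ge n}a(k)^2,$$
stopped on leaving $\mathcal Z$, is then a nonnegative supermartingale. The maximal inequality gives a neighborhood $O$ of $z^*$ and an $n_1$ with the following property. If $z_n\in O$ for some $n\ge n_1$, the iterates remain in $\mathcal Z$ with conditional probability at least $1/2$. In that case they converge to $z^*$, as in (ii).

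It remains to reach $O$. Run (1) with triples drawn independently from the fixed law $Q^{\theta^*}$. The mean field of $x$ becomes $B(\theta^*)(x-\lambda(\theta^*))$. By (3) and the observation after it, that of the actor becomes
$$-\nabla J(\theta^*)-\epsilon\theta+O(\|x-\lambda(\theta^*)\|)=-\epsilon(\theta-\theta^*)+O(\|x-\lambda(\theta^*)\|).$$
So, for large $n$, $Y_n=\|z_n-z^*\|^2$ satisfies
$$\mathbf E[Y_{n+1}|\mathcal F_n]\le(1-\epsilon b(n))Y_n+Ca(n)^2(1+Y_n),$$
and $Y_n\to0$ a.s. Hence some finite sequence of triples in the support of $Q^{\theta^*}$ leads to $O$ at a time $n\ge n_1$. All the laws $Q^\theta$ have the same support, so this sequence also has positive probability in the original scheme. ∎

To describe the critical points of $J_\epsilon$, we make the following definitions for a deterministic policy $\sigma$.

**D1** Let $I_\sigma=\{(s,a):a\ne\sigma(s)\}$. For $i=(s,a)\in I_\sigma$, put $u_i=\phi_{s\sigma(s)}-\phi_{sa}$ and $\omega_i=\mu^\sigma(s)A^\sigma(s,a)$. The pair $i$ is *improving* if $\omega_i<0$. By A5, the $u_i$ are linearly independent.

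**D2** A vector $w=\sum_{i\in I_\sigma}\alpha_iu_i$ is *complementary* at the state $s$ if, for all $a\ne\sigma(s)$,
$$u_{sa}^\top w\ge1,\qquad\alpha_{sa}(u_{sa}^\top w-1)=0.$$
The *max-margin vector* $w_\sigma$ minimizes $\|w\|$ subject to $u_i^\top w\ge1$ for all $i\in I_\sigma$. By the Karush–Kuhn–Tucker conditions, it is the unique vector that is complementary at all states and has $\alpha\ge0$. It satisfies $\|w_\sigma\|^2=\sum_i\alpha_i$.

**D3** The policy $\sigma$ is *attracting* if $u_i^\top w_\sigma>1$ for every improving $i$. A *trap* is an attracting policy that has an improving pair.

**D4** The policy $\sigma$ is *balanced* if some $w=\sum_i\alpha_iu_i$ is complementary at all states and has $\alpha_i\omega_i\ge0$ for all $i$. Every attracting policy is balanced.

The next lemma is the average cost form of a known property of unique sink orientations and of policy improvement (Szabó & Welzl, 2001; Gärtner, Morris, & Rüst, 2008; Gupta & Kalyanakrishnan, 2017).

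**Lemma 2.** *For each $k\in\{0,\dots,m-1\}^S$, exactly one deterministic policy has $k_s$ improving actions at every state $s$.*

**Proof.** There are $m^N$ policies and $m^N$ vectors $k$, so it suffices to prove uniqueness. Let $\sigma$ and $\sigma'$ have the same $k$. At the state $s$, there are $m-k_s$ actions with $A^\sigma\ge0$ and $k_s+1$ actions with $A^{\sigma'}\le0$. Choose an action $\sigma''(s)$ with both properties.

By (2), $J(\sigma)\le J(\sigma'')\le J(\sigma')$. By symmetry, equality holds. Then (2) forces $A^\sigma(s,\sigma''(s))=A^{\sigma'}(s,\sigma''(s))=0$ for all $s$, and A2 gives $\sigma=\sigma''=\sigma'$. ∎

By (2), the policy $\sigma^*$ with $k=0$ is optimal, and all other deterministic policies are strictly suboptimal. Note that $\sigma^*$ is attracting.

We now expand $J$ near a policy $\sigma$. Put
$$q_i=e^{-u_i^\top\theta}=\frac{\pi^\theta(s,a)}{\pi^\theta(s,\sigma(s))},\qquad i=(s,a)\in I_\sigma .$$
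Then $J(\theta)=f(q)$, where $f$ is smooth on the closed orthant, and (2) gives $\partial_if(0)=\omega_i$. As $q\to0$,
$$J(\theta)-J(\sigma)=\sum_i(\omega_i+o(1))\,q_i,\tag{5a}$$
$$\nabla J(\theta)=-\sum_i(\omega_i+o(1))\,q_iu_i,\tag{5b}$$
$$\xi^\top\nabla^2J(\theta)\xi=\sum_i(\omega_i+o(1))\,q_i(u_i^\top\xi)^2,\tag{5c}$$
uniformly in $\xi$. For (5c), note that the second derivatives of $f$ contribute at most
$$C\Big(\sum_iq_i|u_i^\top\xi|\Big)^2\le C\|q\|_1\sum_iq_i(u_i^\top\xi)^2 .$$

The following lemma rescales the critical points by $L=\log(1/\epsilon)$.

**Lemma 3.** *Let $\theta_k$ be a critical point of $J_{\epsilon_k}$, where $\epsilon_k\to0$. Along a subsequence, $\pi^{\theta_k}$ tends to a balanced policy $\sigma$, and $\theta_k/L_k$ tends to a vector $w=\sum_i\alpha_iu_i$ as in D4, with*
$$\frac{\omega_iq_i}{\epsilon_kL_k}\to\alpha_i.\tag{6}$$
*If the $\theta_k$ are local minimizers, then $\alpha\ge0$, so that $w=w_\sigma$.*

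**Proof.** Pass to a subsequence along which one policy $\sigma$ selects a most probable action of $\pi^{\theta_k}$ at every state, and $\pi^{\theta_k}\to\bar\pi$. Then $u_i^\top\theta_k\ge0$, and (3) gives
$$\epsilon_k\theta_k=\sum_{(s,a)\in I_\sigma}\mu^{\theta_k}(s)\pi^{\theta_k}(s,a)A^{\theta_k}(s,a)\,u_{sa}.$$
Thus $\epsilon_k\|\theta_k\|^2\le C\sum_i(u_i^\top\theta_k)e^{-u_i^\top\theta_k}=O(1)$, and $\epsilon_k\theta_k\to0$.

Linear independence gives $\bar\pi(s,a)A^{\bar\pi}(s,a)=0$ for $a\ne\sigma(s)$. These products sum to zero over all $a$, and $\bar\pi(s,\sigma(s))\ge1/m$. Hence $A^{\bar\pi}(s,\sigma(s))=0$. So $(J(\bar\pi),V^{\bar\pi})$ solves the Poisson equation of $\sigma$, and $A^{\bar\pi}=A^\sigma$. By A2, $\bar\pi=\sigma$, that is, $q\to0$.

By (5b), $w^k=\theta_k/L_k$ equals $\sum_i\alpha_i^ku_i$, where
$$\alpha_i^k=(\omega_i+o(1))\frac{q_i}{\epsilon_kL_k}=(\omega_i+o(1))\frac{e^{-L_k(u_i^\top w^k-1)}}{L_k}.\tag{7}$$
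Consider the sum $\|w^k\|^2=\sum_i\alpha_i^k\,u_i^\top w^k$. Terms with $u_i^\top w^k>2$ are $o(1)$ by (7). Every other term is at most $2|\alpha_i^k|\le C\|w^k\|$. So $w^k$ and $\alpha^k$ are bounded, and we may assume that they converge to $w$ and $\alpha$.

By (7), $u_i^\top w<1$ is impossible, $u_i^\top w>1$ forces $\alpha_i=0$, and $\alpha_i\omega_i\ge0$. This proves D4 and (6).

Finally, fix $i$ and choose $\xi$ with $u_i^\top\xi=1$ and $u_j^\top\xi=0$ for $j\ne i$. By (5c) and (6),
$$\xi^\top\nabla^2J_{\epsilon_k}(\theta_k)\xi=\epsilon_kL_k(\alpha_i+o(1)).$$
At a local minimizer the left side is nonnegative. ∎

**Theorem 4.** *For all sufficiently small $\epsilon$, the following hold.*

(i) *Each attracting policy $\sigma$ gives a critical point $\theta^\sigma_\epsilon$ of $J_\epsilon$ with positive definite Hessian. As $\epsilon\to0$,*
$$\theta_\epsilon^\sigma/L\to w_\sigma,\qquad J(\theta_\epsilon^\sigma)=J(\sigma)+(\|w_\sigma\|^2+o(1))\,\epsilon L.$$
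*If $\sigma$ is a trap, the scheme is trapped with any gap smaller than $J(\sigma)-J^*$.*

(ii) *If $\sigma^*$ is the only balanced policy, the scheme is consistent.*

(iii) *For Lebesgue almost every choice of features, the points in (i) are the only local minimizers of $J_\epsilon$.*

**Proof.** (i) Choose $\iota>0$ and a closed ball $\mathcal B$ centered at $w_\sigma$ on which $u_i^\top w\ge1/2$ for all $i$, and $u_i^\top w\ge1+\iota$ for improving $i$. On $L\mathcal B$ we have $q\to0$ uniformly, and $q_i\le\epsilon^{1+\iota}$ for improving $i$. By (5c), $\nabla^2J_\epsilon\succeq\frac\epsilon2I$ there, so $L\mathcal B$ contains at most one critical point.

Let $Lw$ minimize $J_\epsilon$ over $L\mathcal B$. At $Lw_\sigma$ all the $q_i$ are at most $\epsilon$. Comparing the two points by means of (5a), we obtain
$$\sum_{i:\,\omega_i>0}\omega_i\,\epsilon^{u_i^\top w}+\epsilon L^2\|w\|^2\le C\epsilon+\epsilon L^2\|w_\sigma\|^2.$$
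Hence $u_i^\top w\ge1-o(1)$ for all $i$, and $\|w\|\le\|w_\sigma\|+o(1)$. Uniqueness of $w_\sigma$ gives $w\to w_\sigma$, so the minimizer is an interior critical point.

The formula for the cost follows from (5a), (6) and $\sum_i\alpha_i=\|w_\sigma\|^2$. The last claim follows from Lemma 1(iii).

(ii) For $\sigma^*$, D4 requires $\alpha\ge0$, and hence $w=w_{\sigma^*}$. By Lemma 3, for small $\epsilon$ every critical point lies in the ball $L\mathcal B$ belonging to $\sigma^*$. The critical point is therefore unique, and Lemma 1(ii) applies.

(iii) For nonempty $I\subset I_\sigma$, let $G_I$ be the Gram matrix of $\{u_i:i\in I\}$. Each entry of $G_I^{-1}\mathbf 1$ is a rational function of the features, and equals $1$ when the $u_i$ are orthonormal. So all these entries are nonzero almost everywhere. Taking $I$ to be the set of tight constraints at $w_\sigma$, we see that each tight constraint has $\alpha_i>0$.

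For a sequence of local minimizers, Lemma 3 gives $w=w_\sigma$ and $\alpha_i=0$ at all improving pairs. Thus $\sigma$ is attracting, and the subsequence eventually lies in $L\mathcal B$, where the critical point is unique. ∎

## 5. Main results

Fix $m\ge2$ and $\eta\in(0,1)$. For each $N$, fix an arbitrary MDP satisfying A1 and A2. Then draw the $\phi_{sa}$ independently from $\mathcal N(0,I_d/d)$, where $d=d(N)\ge(m-1)N$. *With high probability* (w.h.p.) means with probability tending to one over the features as $N\to\infty$. From now on, constants depend only on $m$ and $\eta$.

**D5** Let $\Phi$ be the $mN\times d$ matrix with rows $\phi_{sa}^\top$. For $T\subset S$, let $\Phi_T$ consist of the rows belonging to states in $T$. We write $w=\sum_i\alpha_iu_i$ as $\Phi^\top\beta$, where
$$\beta_{sa}=-\alpha_{sa}\quad(a\ne\sigma(s)),\qquad\beta_{s\sigma(s)}=\sum_{a\neq\sigma(s)}\alpha_{sa}.$$
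Each block $\beta_s\in\mathbf R^m$ sums to zero.

**D6** Let $w_{\sigma,T}$ minimize $\|w\|$ subject to $u_{sa}^\top w\ge1$ for the states $s\notin T$ only. It does not depend on $\Phi_T$.

**D7** Let $\Pi$ subtract the mean from a vector in $\mathbf R^m$, and let it act state by state on longer vectors. Put $H=(\Pi\Phi\Phi^\top\Pi)^+$, the pseudoinverse. Let $e_\sigma$ be the indicator vector of the pairs $(s,\sigma(s))$, and put $\tilde w_\sigma=\Phi^\top He_\sigma$. By A5, $\Pi\Phi\tilde w_\sigma=\Pi e_\sigma$, so $u_i^\top\tilde w_\sigma=1$ for all $i\in I_\sigma$.

We need two facts about a $d\times p$ matrix $\Gamma$ with independent standard normal entries.

* With probability at least $1-2e^{-x^2/2}$, every unit vector $\beta$ satisfies $\big|\|\Gamma\beta\|-\sqrt d\big|\le\sqrt p+x$ (Davidson & Szarek, 2001).
* Let $K\subset\mathbf R^p$ be a closed convex cone, and let $D$ be the expected squared norm of the projection of a standard normal vector onto $K$. With probability at least $1-e^{-x^2/2}$,
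$$\|\Gamma\beta\|\ge(\sqrt{d-1}-\sqrt D-x)\|\beta\|\quad\text{for all }\beta\in K\tag{8}$$
(Gordon, 1988; see also Tropp, 2015).

The first fact shows that w.h.p.
$$\|\Phi\Phi^\top-I\|\le\tau:=C_0\sqrt{N/d}.\tag{9}$$

The next two lemmas are deterministic. The first measures the effect of leaving out a set of states.

**Lemma 5.** *Let $w=\Phi^\top\beta$ be complementary, with nonnegative coefficients $\alpha_{sa}$, at every state outside $T$.*

(i) $\|w-w_{\sigma,T}\|\le\|\Phi_T^\top\beta_T\|$.

(ii) *If (9) holds with $\tau\le1/2$, then $\Phi_Tw=\Phi_Tw_{\sigma,T}+\beta_T+\rho$, where $\|\rho\|\le2\tau\|\beta_T\|$.*

**Proof.** Put $r=\Phi_T^\top\beta_T$. The hypothesis says that $w$ is the projection of $r$ onto the polyhedron in D6, while $w_{\sigma,T}$ is the projection of $0$. Projections are firmly nonexpansive, so
$$\|w-w_{\sigma,T}\|^2\le r^\top(w-w_{\sigma,T}).$$
This proves (i).

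Put $r'=w-w_{\sigma,T}-r$. The same inequality gives $\|r'\|^2\le-r^\top r'\le\|\beta_T\|\|\Phi_Tr'\|$. Now $r'=\Phi_{S\setminus T}^\top\beta'$ for some $\beta'$. By (9), $\|\Phi_Tr'\|\le\tau\|\beta'\|$ and $\|r'\|^2\ge(1-\tau)\|\beta'\|^2$. Therefore
$$\|\Phi_Tr'\|^2\le\frac{\tau^2}{1-\tau}\|r'\|^2\le\tau\|\beta_T\|\|\Phi_Tr'\|.$$
Claim (ii) follows, since $\rho=(\Phi_T\Phi_T^\top-I)\beta_T+\Phi_Tr'$. ∎

The second lemma concerns a single state, and is the source of the constant in $d_*$.

**Lemma 6.** *Let $w=\Phi^\top\beta$ be complementary at $s$, and put $y_s=\Pi(\Phi_sw-\beta_s)$.*

(i) $\|\beta_s\|\le1+\|y_s\|$.

(ii) *If $\alpha_{sa}\le0$ for some $a\ne\sigma(s)$, then $\|y_s\|^2\ge\frac1{m(m-1)}$.*

(iii) *If $\alpha_{sa}\ge0$ and $u_{sa}^\top w=1$, then $y_{sa}\ge-1/m$.*

**Proof.** Put $\zeta_a=u_{sa}^\top w-1\ge0$ for $a\ne\sigma(s)$, and $\zeta_{\sigma(s)}=0$. With $e_a$ denoting the unit vectors of $\mathbf R^m$, we have
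$$y_s=\Pi(e_{\sigma(s)}-\zeta)-\beta_s,\qquad\beta_s^\top\zeta=0.$$

(i) Taking the inner product with $\beta_s$ gives $\|\beta_s\|^2=\beta_{s\sigma(s)}-\beta_s^\top y_s\le\|\beta_s\|(1+\|y_s\|)$.

(ii) The set $Z=\{a\ne\sigma(s):\alpha_{sa}\le0\}$ contains the support of $\zeta$, and its size $k$ lies between $1$ and $m-1$. Hence
$$\sum_{a\in Z}y_{sa}=-\frac km-\Big(1-\frac km\Big)\sum_a\zeta_a+\sum_{a\in Z}\alpha_{sa}\le-\frac km.$$
The left side equals $(\Pi\mathbf 1_Z)^\top y_s$, and $\|\Pi\mathbf 1_Z\|^2=k(m-k)/m$. So $\|y_s\|^2\ge\frac k{m(m-k)}\ge\frac1{m(m-1)}$.

(iii) Here $y_{sa}=-\frac1m+\frac1m\sum_{a'}\zeta_{a'}+\alpha_{sa}$. ∎

### 5.1. Analysis above the threshold

**Theorem 7.** *Let $\Lambda=d/(2(m-1)^2N)$.*

(i) *If $\Lambda\to\infty$, then w.h.p. every balanced policy has improving actions at no more than $Ne^{-(1-\eta)\Lambda}$ states.*

(ii) *If $d\ge(1+\eta)\,2(m-1)^2N\log N$, then w.h.p. the scheme is consistent.*

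**Proof.** (i) Here $\tau\to0$. Fix $\sigma$, let $T$ be the set of states at which it has an improving action, and suppose that $t=|T|\ge1$. This set is determined by the MDP and is not random.

Suppose that (9) holds and that $\sigma$ is balanced, with $w$ as in D4. Then Lemma 5 applies to $T$, and Lemma 6(ii) applies to every $s\in T$. With $y=(y_s)_{s\in T}$, we get
$$\|y\|^2\ge\frac t{m(m-1)},\qquad\|\beta_T\|\le\sqrt t+\|y\|\le(m+1)\|y\|.$$
Since $y=\Pi(\Phi_Tw_{\sigma,T}+\rho)$, it follows that
$$\|\Phi_Tw_{\sigma,T}\|^2\ge(1-O(\tau))\frac t{m(m-1)}.\tag{10}$$
This is impossible for $T=S$, because $w_{\sigma,S}=0$. For other $T$, feasibility of $\tilde w_\sigma$ gives
$$\|w_{\sigma,T}\|^2\le\|\tilde w_\sigma\|^2=e_\sigma^\top He_\sigma\le\frac{\|\Pi e_\sigma\|^2}{1-\tau}=\frac{(m-1)N}{m(1-\tau)}.\tag{11}$$

Let $g=\sqrt d\,\Phi_Tw_{\sigma,T}/\|w_{\sigma,T}\|$. By D6, its unconditional law is standard normal in $\mathbf R^{mt}$. Together, (10) and (11) require
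$$\|g\|^2\ge(1-O(\tau))\,2\Lambda t .$$
Since $\mathbf E\,e^{(1-\eta/4)\|g\|^2/2}=(4/\eta)^{mt/2}$, this has probability at most $(Ce^{-(1-\eta/2)\Lambda})^t$ for large $N$.

By Lemma 2, the number of policies with $|T|=t$ is $\binom Nt(m-1)^t\le(e(m-1)N/t)^t$. A union bound over all $t>Ne^{-(1-\eta)\Lambda}$ shows that, on (9), the claim fails with probability at most
$$\sum_{t\ge1}\big(C'e^{-\eta\Lambda/2}\big)^t\to0.$$

(ii) Now $\Lambda\ge(1+\eta)\log N$. Apply (i) with $\eta/3$ in place of $\eta$. The resulting bound is less than one, so w.h.p. only $\sigma^*$ is balanced. Theorem 4(ii) completes the proof. ∎

### 5.2. Analysis below the threshold

**Theorem 8.** *If $(m-1)N\le d\le(1-\eta)\,2(m-1)^2N\log N$, then w.h.p. there are at least $N^{\eta/3}$ traps. In particular, w.h.p. the scheme is trapped.*

**Proof.** By Lemma 2, for each state $s$ there is a policy $\sigma_s$ with exactly one improving pair, of the form $(s,a_s)$. These policies are distinct. Fix a set $T$ of $t=\lfloor N/\log^2N\rfloor$ states, and for $s\in T$ put
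$$w_s=w_{\sigma_s,\{s\}},\qquad\hat w_s=w_{\sigma_s,T},\qquad\nu_s=\frac{\|\hat w_s\|}{\sqrt d},\qquad g_s=\frac{\Phi_s\hat w_s}{\nu_s}.$$
Conditioning on $\Phi_{S\setminus T}$ shows that the $g_s$ are independent standard normal vectors in $\mathbf R^m$. Likewise, each $g_s$ is independent of $\Phi_{S\setminus\{s\}}$.

*Step 1: a lower bound on $\nu_s$.* For $s'\notin T$, summing the constraints at $s'$ gives
$$(\Pi e_{\sigma_s(s')})^\top\Phi_{s'}\hat w_s\ge\frac{m-1}m=\|\Pi e_{\sigma_s(s')}\|^2 .$$
So $\|\Phi_{s'}\hat w_s\|^2\ge(m-1)/m$. Summing over $s'$ and using (9), we get
$$\nu_s^2\ge\frac{(m-1)(N-t)}{m\,d\,(1+\tau)}.\tag{12}$$
Note that $\tau$ is bounded, because $d\ge N$.

*Step 2: $w_s$ is close to $\hat w_s$.* Write $w_s=\Phi_{S\setminus\{s\}}^\top\beta$ as in D5. Then $\beta$ lies in the cone $K$ defined by $\mathbf 1^\top\beta_{s'}=0$ and $\beta_{s'\sigma_s(s')}\ge0$ for all $s'\ne s$. This cone is a product of $N-1$ half-spaces of dimension $m-1$, so $D=(m-\frac32)(N-1)$ in (8).

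Since $d\ge(m-1)N$, there is a constant $c_0>0$ such that w.h.p. $\|w_s\|\ge c_0\|\beta\|$. Also
$$\|w_s\|^2=\sum_{s'\ne s}\beta_{s'\sigma_s(s')}\le\sqrt N\|\beta\| .$$
Hence w.h.p. $\|\beta\|^2\le N/c_0^4$.

After relabelling the actions so that $\sigma_s$ is constant, we see that the norms $\|\beta_{s'}\|$, $s'\ne s$, are exchangeable. Therefore
$$\mathbf E\big[\|\beta_{T\setminus\{s\}}\|^2\,;\ \|\beta\|^2\le N/c_0^4\big]\le t/c_0^4.$$
Lemma 5(i), with zero coefficients at $s$, gives $\|w_s-\hat w_s\|\le\|\Phi\|\|\beta_{T\setminus\{s\}}\|$. By Markov's inequality and (9), uniformly in $s$,
$$\mathbf P\big(\|w_s-\hat w_s\|^2>N/\log^{3/2}N\big)\to0.\tag{13}$$

*Step 3: many states have a prescribed large deviation.* Let $R=\sqrt{(2-\eta)\log N}$, and let $h_s\in\mathbf R^m$ be deterministic unit vectors, to be chosen in Step 4. The events $E_s=\{\|g_s-Rh_s\|\le1\}$ are independent, with a common probability $p=N^{-1+\eta/2+o(1)}$. Call $s$ *good* if $E_s$ occurs and
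$$\|w_s-\hat w_s\|^2\le\frac N{\log^{3/2}N},\qquad\|\Phi_s(w_s-\hat w_s)\|^2\le\frac{6\log N}d\|w_s-\hat w_s\|^2.$$

The first inequality depends only on $\Phi_{S\setminus\{s\}}$, so it is independent of $E_s$. The second fails with probability at most that of a chi-square variable with $m$ degrees of freedom exceeding $6\log N$, which is $O(N^{-2})$. By (13), the expected number of states for which $E_s$ occurs but which are not good is $o(tp)$.

The number of events $E_s$ that occur is binomial with mean $tp\to\infty$. So w.h.p. there are at least $tp/2\ge N^{\eta/3}$ good states. On (9), for large $N$, each good state satisfies $\|\Phi_s(w_s-\hat w_s)\|\le\nu_s$ by (12), and hence
$$\|\Phi_sw_s-\nu_sRh_s\|\le2\nu_s.\tag{14}$$

*Step 4: good states give traps.* Suppose first that $d\le N\sqrt{\log N}$, and take $h_s=e_{\sigma_s(s)}$. By (12) and (14), $u_{sa}^\top w_s\ge\nu_s(R-4)\to\infty$ for all $a\ne\sigma_s(s)$. So $w_s$ satisfies the omitted constraints strictly. It therefore equals $w_{\sigma_s}$, and $\sigma_s$ is a trap.

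Suppose next that $d>N\sqrt{\log N}$, so that $\tau\to0$. Take $h_s=-\Pi e_{a_s}/\|\Pi e_{a_s}\|$. Apply Lemmas 5(ii) and 6(i) to $w_{\sigma_s}$ and the set $\{s\}$. They give $y_s=\Pi(\Phi_sw_s+\rho)$ with
$$\|\rho\|\le2\tau(1+\|\Phi_sw_s\|+\|\rho\|).$$
Thus $\|\rho\|=o(1+\nu_sR)$. By (14), (12) and the upper bound on $d$,
$$-y_{sa_s}\ge(1-o(1))\sqrt{\frac{m-1}m}\,\nu_sR-o(1)\ge\frac1m\sqrt{\frac{2-\eta}{2-2\eta}}-o(1).$$
For large $N$ this exceeds $1/m$. Lemma 6(iii) then forces $u_{sa_s}^\top w_{\sigma_s}>1$, so $\sigma_s$ is again a trap. Theorem 4(i) completes the proof. ∎

**Remark.** A trap with one improving action can have nearly the worst possible cost. Let action 1 cost $0$ and lead to a uniformly random state. Let every other action cost $1$, lead to a uniformly random state with probability $N^{-2}$, and otherwise leave the state unchanged. Then $J^*=0$, while every suboptimal deterministic policy costs at least $1-1/N$. An arbitrarily small perturbation of the costs ensures A2.

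## 6. An application to feature selection

One may want a single feature set that works for every MDP on the given states and actions. For any features satisfying A5, define
$$\chi(\Phi)=\max_{s,a}\Big[\max_{a'\ne a}H_{sa,sa'}+\sum_{s'\ne s}\max_{a'}H_{sa,s'a'}\Big],$$
with $H$ as in D7. Computing $\chi$ takes one matrix inversion. It applies the inverse Gram matrix test for support vectors (Hsu et al., 2021) to all policies at once.

**Proposition 9.**

(1) *If $\chi(\Phi)<0$, the scheme is consistent for every MDP satisfying A1 and A2.*

(2) *If $\chi(\Phi)>0$, then for each $\Delta\in(0,1)$ there is such an MDP, with costs in $[0,1]$, for which the scheme is trapped with gap $\Delta$.*

(3) *$\chi(\Phi)\ne0$ for almost every $\Phi$.*

**Proof.** By D5 and D7, $\tilde w_\sigma=\sum_i\tilde\alpha_iu_i$, where $\tilde\alpha_{sa}=-\sum_{s'}H_{sa,s'\sigma(s')}$. Hence $-\chi(\Phi)$ is the minimum of $\tilde\alpha_i$ over all $\sigma$ and all $i\in I_\sigma$.

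(1) Let $\sigma$ be balanced, with $w$ as in D4. Put $\zeta_i=u_i^\top(w-\tilde w_\sigma)=u_i^\top w-1\ge0$. Then
$$\|w-\tilde w_\sigma\|^2=\sum_i(\alpha_i-\tilde\alpha_i)\zeta_i=-\sum_i\tilde\alpha_i\zeta_i\le0.$$
So $\alpha_i=\tilde\alpha_i>0$ for all $i$, and $\sigma$ has no improving pair. Theorem 4(ii) applies.

(2) Some $\sigma$ has a negative $\tilde\alpha_i$, so $w_\sigma\ne\tilde w_\sigma$. Both vectors lie in the span of the $u_i$, and hence $u_{sa}^\top w_\sigma>1$ for some $(s,a)\in I_\sigma$.

Let the next state always be drawn from a fixed positive distribution $\mu$, so that advantages are differences of costs. Give $(s,a)$ cost $0$, give the actions of $\sigma$ cost $1-\iota$, and give the remaining pairs distinct costs in $(1-\iota,1]$. Then $(s,a)$ is the only improving pair, so $\sigma$ is a trap. Its excess cost is $\mu(s)(1-\iota)$, which can be made arbitrarily close to one.

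(3) We have $\tilde\alpha=G_{I_\sigma}^{-1}\mathbf 1$. Its entries are nonzero almost everywhere, as in Theorem 4(iii). ∎

For tabular features, $H=\Pi$ and $\chi=-1/m$. For a failing example, take two states and two actions, with $\phi_{11}=(1,0)$, $\phi_{21}=(2,1)$ and $\phi_{12}=\phi_{22}=0$. The policy $\sigma\equiv1$ has $w_\sigma=(1,0)$, which leaves the constraint at state 2 slack.

We now evaluate the criterion for Gaussian features. Let $\varrho_m$ be the expected maximum of $m$ independent standard normal variables, and put
$$d^{**}=m(m-1)\varrho_m^2N^2 .$$
For two actions, $d^{**}=2N^2/\pi$.

**Theorem 10.** *If $d\ge(1+\eta)d^{**}$, then w.h.p. $\chi(\Phi)<0$. If $(m-1)N\le d\le(1-\eta)d^{**}$, then w.h.p. $\chi(\Phi)>0$.*

**Proof.** For $d\le d_*/2$, the claim follows from Theorem 8 and parts (1) and (3) of Proposition 9. We may therefore assume that $d/N\to\infty$.

Put $E=\Phi\Phi^\top-I$. On (9), the Neumann series gives $H=\Pi-\Pi E\Pi+E'$ with $\|E'\|\le2\tau^2$. Every row of $E'$ has $\ell_1$ norm at most $2\sqrt{mN}\,\tau^2=o(N/\sqrt d)$, which bounds the effect of $E'$ on $\chi$.

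Let $\bar\phi_{sa}$ be the rows of $\Pi\Phi$, so that $\|\bar\phi_{sa}\|^2=\frac{m-1}m+O(\tau)$. The off-diagonal entries of $\Pi-\Pi E\Pi$ within a state equal $-1/m+O(\tau)$. The entries between different states equal $-\bar\phi_{sa}^\top\bar\phi_{s'a'}$.

Given $\Phi_s$, the variables
$$\frac{\sqrt d}{\|\bar\phi_{sa}\|}\max_{a'}\big(-\bar\phi_{sa}^\top\bar\phi_{s'a'}\big),\qquad s'\ne s,$$
are independent. Each is distributed as the maximum of $m$ standard normal variables minus their average, so it is sub-Gaussian with mean $\varrho_m$. A Chernoff bound and a union bound over the $mN$ pairs $(s,a)$ show that w.h.p. all their sums are $(1+o(1))\varrho_mN$. Consequently,
$$m\,\chi(\Phi)=-1+o(1)+(1+o(1))\sqrt{d^{**}/d},$$
and both claims follow. ∎

## 7. Conclusions

A quadratic penalty keeps the actor-critic scheme bounded, but whether the scheme finds the optimal policy depends on the geometry of the features. With Gaussian features, $(m-1)N$ dimensions represent every positive policy. Almost sure near-optimality for a given MDP begins at $2(m-1)^2N\log N$ dimensions, and for all MDPs at once it begins at $m(m-1)\varrho_m^2N^2$.

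These results assume stationary sampling and a penalty below a level that depends on the MDP and the features. We have not estimated that level, or the probability of being trapped. Such estimates, and an extension to sampling along a single trajectory, are left for future work.
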